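# The worst case of the Nearest Neighbor heuristic for the metric TSP, up to an additive constant

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine, up to an additive constant, the worst ratio between a nearest neighbor ($NN$) tour and an optimal tour for the symmetric traveling salesman problem with triangle inequality. For at most $n$ cities and edge costs in $[a;ta]$, where $n,t\ge16$, this ratio is
$$\frac12\log_2\min\Big\{\frac{n}{\log_2\log_2 n},\ \frac{t}{\log_2 t}\Big\}+O(1).$$
In particular, the 1977 bound of Rosenkrantz, Stearns and Lewis exceeds the true value by $\frac12\log_2\log_2\log_2 n+O(1)$. The same formula holds for point sets in the Euclidean plane, or in any normed plane, even if the heuristic is given its best starting city.

*Keywords*: Traveling salesman problem; Nearest neighbor; Performance ratio; Triangle inequality; Normed plane.

An instance of the metric traveling salesman problem is a finite set of cities with a metric $d$. The goal is to find a shortest Hamiltonian cycle, whose length is denoted by $OPT$. We write $d_{min}$ and $d_{max}$ for the smallest and largest distances between distinct cities. The costs lie in an interval $[a;ta]$ exactly when $d_{max}/d_{min}\le t$. All logarithms are in base 2, and all constants, including those hidden in $O(\cdot)$, are absolute.

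The *Nearest Neighbor* heuristic always moves to a closest unvisited city. Rosenkrantz, Stearns and Lewis [6] proved that $NN/OPT\le\frac12\lceil\log n\rceil+\frac12$, and gave instances with ratio $\frac13\log n$. Pritchard [5] showed that the leading constant $\frac12$ is correct, using shortest-path metrics of unweighted graphs. In the Euclidean plane, Hurkens and Woeginger [3] obtained a lower bound of about $0.232\log n$, and Hougardy and Wilde [2] obtained $\frac14\log n-O(1)$. To our knowledge, the upper bound had not been improved by an unbounded term, and a factor of two remained open in the plane.

Monnot [4] studied the heuristic as a function of the range of the costs, on the grounds that this range is bounded in practice. Without the triangle inequality, he proved that the worst performance ratio $OPT/NN$ is $2/(t+1)$.

We treat both parameters in the metric case. Let $R(n,t)$ be the supremum of $NN/OPT$ over all runs of the heuristic on metric instances with at most $n$ cities and $d_{max}/d_{min}\le t$. We prove that, for $n,t\ge16$,
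$$R(n,t)=\tfrac12\log M(n,t)+O(1),\qquad M(n,t)=\min\Big\{\frac n{\log\log n},\frac t{\log t}\Big\}.$$
Either restriction may be dropped together with its term. Thus the triangle inequality turns the performance ratio $2/(t+1)$ into $2/(\log t-\log\log t+O(1))$. The lower bound holds in every normed plane, for every starting city and every way of breaking ties.

The two denominators have the same origin. A long $NN$ tour must often pass a city and come back for it later. If the heuristic passes at a large distance, the optimal tour pays for a detour. If it passes at a small distance, it needs many steps to get away, because its distance to an unvisited city can at most double at each step.

## 1. The Nearest Neighbor algorithm on metric instances

$[NN]$

**input**: a metric instance and a starting city $x_1$;

**output**: a Hamiltonian cycle;

1. While some city is unvisited, move from the current city to a closest unvisited one;
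2. Return to $x_1$.

Ties are broken arbitrarily. The moves of line 1 are called *steps*. For every city $x$ except the last, $\ell(x)$ is the length of the step leaving $x$. Of two such cities, the earlier one could have moved to the later one. This gives the inequality on which [6] is based:
$$d(x,y)\ge\min\{\ell(x),\ell(y)\}\qquad(x\ne y).\tag{1.1}$$

**Theorem 1.1.** *Let $n,t\ge16$. On a metric instance with at most $n$ cities and $d_{max}/d_{min}\le t$, every run of $[NN]$ satisfies*
$$NN\le\Big(\tfrac12\log M(n,t)+O(1)\Big)OPT.$$

**Proof:** Scale so that $OPT=1$. Place the cities on a circle $\mathcal C$ of length 1, following an optimal tour, and let $\delta$ be the distance along $\mathcal C$. Join every two cities $x,y$ by an additional segment of length $d(x,y)$. The shortest-path metric of the resulting network extends $d$, and we still call it $d$. On $\mathcal C$ we have $d\le\delta$.

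By (1.1), the cities with $\ell(x)\ge s$ are at least $s$ apart on $\mathcal C$, so there are at most $1/s$ of them. Summing over dyadic ranges gives
$$\sum_{\ell(x)>s}\sqrt{\ell(x)}=O(s^{-1/2}).\tag{1.2}$$
Let $\Lambda(s,s')$ be the total length of the steps with length in $(s,s']$. The closing edge has length at most $1/2$, so it suffices to bound $\Lambda(0,d_{max})$.

*Part 1: a pointwise inequality.* We first recover the constant $\frac12$ of [6] in a form that can be localized. The same constant arises in the circle-splitting problem of de Bruijn and Erdős [1].

Put $\varphi(s,l)=\log\frac{l-s}{s}$ for $0<s<l/2$, and $\varphi(s,l)=0$ for $s\ge l/2$. This function is nonincreasing in $s$. For every point $z$ of the network and all $0<h\le H$,
$$\sum_{\ell(x)\le H}\varphi\big(d(z,x)+h,\ \ell(x)\big)\le\log\frac Hh.\tag{1.3}$$
Indeed, list the cities with a nonzero term as $y_1,\dots,y_p$, by nonincreasing $\ell$, and set $s_i=d(z,y_i)+h$. For $i\ge2$, (1.1) gives $\ell(y_i)\le s_{i-1}+s_i$. Hence the $i$th term is at most $\log(s_{i-1}/s_i)$. The first term is at most $\log(H/s_1)$, so the sum telescopes to at most $\log(H/s_p)\le\log(H/h)$.

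Direct integration gives $\int_0^\infty\varphi(s,l)\,ds=l$. Since $\varphi(s,l)=O(\sqrt{l/s})$, it follows that
$$\int_{-\infty}^{\infty}\varphi(|s|+h,l)\,ds\ge2l-O(\sqrt{hl}).\tag{1.4}$$

Suppose that a closed curve of length $L$ in the network passes within distance $h$ of every city. Then
$$\Lambda(h,H)\le\frac L2\log\frac Hh+O(1).\tag{1.5}$$
To see this, integrate (1.3) along the curve. For a city $x$, measure the arc length $s\in[-L/2,L/2]$ from a point within $h$ of $x$. The term of $x$ is at least $\varphi(|s|+2h,\ell(x))$. This function vanishes outside $[-L/2,L/2]$, because $\ell(x)\le L/2+2h$. Now apply (1.4) to the cities with $h<\ell(x)\le H$, and sum the errors with (1.2).

*Part 2: shortcuts reduce the contribution of long steps.* Fix $T$ with $d_{max}\le T\le1$, a power of two $r\le T/100$, and a number $0<b\le r/100$. Their values are chosen in Part 4. Set $k=\log(T/r)$.

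A pair of cities $\{x,y\}$ is a *shortcut* if $\delta(x,y)\ge d(x,y)+b$. For a power of two $g\in[b,r]$, cut $\mathcal C$ into half-open *cells* of length $g$. Let $Q(g)$ be the number of cells containing an end of a shortcut with $d(x,y)\le g$. Let $Q=\max_gQ(g)$. We show that, for a constant $c>0$,
$$\Lambda(r,T)\le\frac k2-c\,b\,k\,Q+O(1).\tag{1.6}$$

Take $g$ attaining the maximum. For each of the $Q$ cells, choose a shortcut $(x,y)$ with $x$ in that cell and $d(x,y)\le g$. Group these pairs according to the cell containing $y$.

From a group of fewer than 10 pairs, keep one pair. In a group of $p\ge10$ pairs, the cities $x$ lie in distinct cells and have mutual $d$-distance at most $3g$. List them cyclically, and pair the $i$th with the $(i+\lfloor p/2\rfloor)$th for $1\le i\le\lfloor p/2\rfloor$. Paired cities are separated by at least four whole cells in both directions, so they form a shortcut.

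We now have at least $Q/9$ shortcuts, each with $d(x,y)\le3g$. Every cell contains at most two of their ends, counted with multiplicity. Put $H=\sqrt{rT}$. Suppose that $p_1$ of these shortcuts have $\delta(x,y)\le H$, and that $p_2$ have $\delta(x,y)>H$.

For the first kind, consider the shortest arcs joining their ends. Repeatedly select a longest remaining arc and discard all arcs meeting it. A selected arc of length $\lambda$ accounts for at most $3\lambda/g+2$ shortcuts, since their ends lie in an arc of length $3\lambda$. Replacing the selected arc by the direct segment saves at least
$$\max\{b,\lambda-3g\}\ge\tfrac b7(1+\lambda/g).$$
Make all these disjoint replacements. The resulting closed curve has length at most $1-bp_1/21$ and passes within $H$ of every city. By (1.5),
$$\Lambda(H,T)\le\frac k4\Big(1-\frac{bp_1}{21}\Big)+O(1).\tag{1.7}$$

For the second kind, define on $\mathcal C$
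$$F(z)=\sum_{r<\ell(w)\le H}\varphi\big(\delta(z,w)+6r,\ \ell(w)\big).$$
By (1.3), $F\le k/2$. By (1.4) and (1.2), $\int_{\mathcal C}F\ge2\Lambda(r,H)-O(1)$.

Take a shortcut of the second kind and move both ends clockwise by the same amount $s\in[0,g]$. We obtain points $z,z'$ with $\delta(z,z')>H$ and $d(z,z')\le5r$. No city contributes to both $F(z)$ and $F(z')$. Moreover, $d(z,w)+r$ is at most both $\delta(z,w)+6r$ and $\delta(z',w)+6r$. A single application of (1.3) at $z$ therefore gives
$$F(z)+F(z')\le k/2.$$
Thus the values of the nonnegative function $k/2-F$ at $z$ and $z'$ add up to at least $k/2$. Integrate over $s$ and sum over the $p_2$ shortcuts. Each point of $\mathcal C$ is used at most four times, so $\int_{\mathcal C}(k/2-F)\ge p_2gk/8$. Hence
$$\Lambda(r,H)\le\frac k4-\frac{p_2bk}{16}+O(1).$$
Adding (1.7) proves (1.6).

*Part 3: a local property of short steps.* Call a step *regular* if its length is at most $r$ and its ends do not form a shortcut. Call a city *special* if it is the starting city or an end of a nonregular step. If a regular step goes from $w$ to $w'$ while a city $y$ remains unvisited, then
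$$\delta(w,w')<d(w,w')+b\le\delta(w,y)+b.\tag{1.8}$$
In particular, if a shortest arc from $w$ to $w'$ passes over $y$, then $\delta(w',y)<b$.

Let $8b\le g\le r$, and let $x$ be a city with $\ell(x)>g$. Use signed positions on $\mathcal C$, with $x$ at 0. Assume that:

- no special city lies in $[-6g,6g]$;
- each of the arcs $[-g,-g/2]$ and $[g/2,g]$ contains a city.

We claim that
$$d_{min}<b,\quad\text{and }[-6g,6g]\text{ contains at least }\log\frac g{4b}\text{ cities.}\tag{1.9}$$

Say that $y$ is *abandoned* if, before visiting $y$, the heuristic is at $\delta$-distance less than $b$ from $y$ and later at $\delta$-distance at least $g/2$ from $y$. We first find an abandoned city in $[-5g,0]$.

Since $\ell(x)>g$, all other cities of $[-g,g]$ are visited before $x$. Let $\tau$ be the time of the first visit to $[-g,g]$. By symmetry, assume that this visit is in $[-g,0)$. A city of $[g/2,g]$ is then visited after time $\tau$ and before $x$.

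Suppose first that some city $y\in[-5g,-2g]$ is unvisited at time $\tau$. The first visit to the open arc $(y,x)$ occurs no later than $\tau$. It is made by a regular step passing over $y$ or $x$. If this step passes over $y$, it lands within $b$ of $y$, and the visit at time $\tau$ shows that $y$ is abandoned. If it passes over $x$, it lands within $b$ of $x$. It is then the visit at time $\tau$, and $x$ is abandoned.

Suppose instead that $[-5g,-2g]$ has no unvisited city at time $\tau$. After this time, and while $x$ is unvisited, (1.8) shows that a step from $(-2g,0)$ lands in $(-5g,b)$, hence in $(-2g,b)$. To reach $[g/2,g]$ before $x$, the heuristic must therefore first land in $(0,b)$. Again $x$ is abandoned.

Let $y$ be the abandoned city. Its existence gives $d_{min}<b$. Follow the heuristic from its visit within $b$ of $y$ until its $\delta$-distance $s$ from $y$ first reaches $g/2$. All these steps start in $[-6g,6g]$, so they are regular. By (1.8), each of them at most doubles $s+b$, which is initially less than $2b$. There are thus at least $\log(g/4b)$ such steps, with distinct starting cities. This proves (1.9).

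*Part 4: summation.* For a power of two $g\in[8b,r/2]$, consider the cities with $g<\ell(x)\le2g$. They are more than $g$ apart on $\mathcal C$. We divide them into three classes.

The first class consists of those within $\delta$-distance $6g$ of a special city. Its size is at most a constant times the number of cells of length $g$ containing special cities. There are at most $1/r$ steps longer than $r$. The shortcut steps of length at most $g$ have their ends in at most $Q(g)$ cells. For each $g'=2g,4g,\dots,r$, there are at most $2Q(g')$ shortcut steps with length in $(g'/2,g']$, since a cell of length $g'$ contains at most two of their starting cities. Summed over $g$, the first class therefore contributes
$$\sum_gO(g)\Big(\frac1r+Q\log\frac{2r}g\Big)\le C(1+rQ)$$
for some constant $C$.

The second class consists of the remaining cities for which $[g/2,g]$ or $[-g,-g/2]$ contains no city. Such a city is within $g/2$ of an end of an optimal edge $e$ with $d(e)>g/2$. For each $g$, an edge accounts for $O(1)$ cities. The total contribution is $\sum_e\sum_{g<2d(e)}O(g)=O(1)$.

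The cities of the third class satisfy (1.9). This class is empty if $b\le d_{min}$. In any case it has at most $13n/\log(g/4b)$ members, because each city belongs to at most 13 of the corresponding arcs.

Now set $K=C/c$ and $b=Kr/k$. This choice is admissible when $k$ is large, and the term $CrQ$ cancels against $-cbkQ$ in (1.6). Bounded values of $n$ or $t$ need no argument, since $NN\le\min\{n,t\}$.

For the bound in $t$, take $T=d_{max}$ and choose the power of two $r$ so that
$$\frac{2Kt}{\log t}\le\frac Tr<\frac{4Kt}{\log t}.$$
For large $t$ we have $k\ge\frac12\log t$. Hence $b\le T/t\le d_{min}$, and the third class is empty. The steps not yet counted have length at most $16b$, and there are at most $1/b$ of them. We obtain
$$NN\le\frac k2+O(1)=\frac12\log\frac t{\log t}+O(1).$$

For the bound in $n$, take $T=1$ and choose $r$ so that $\frac12\log\log n<nr\le\log\log n$. Then $nr=O(\log k)$. The steps of length at most $2\sqrt{br}$ contribute at most $2nr\sqrt{K/k}=O(1)$. For large $n$, every $g\ge\sqrt{br}$ satisfies $g\ge8b$ and $\log(g/4b)\ge\frac13\log k$. Over these values of $g$, the third class contributes $O(nr/\log k)=O(1)$. Therefore
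$$NN\le\frac k2+O(1)=\frac12\log\frac n{\log\log n}+O(1).\qquad\Diamond$$

We now show that the bound is tight. The use of recursive blocks whose traversal ends near their middle comes from the earlier constructions [2, 3, 6]. The instances of [5] are closed into a ring, as ours will be. Here we must also make the skipped cities almost free for the optimal tour, and make each block work from either end.

**Theorem 1.2.** *Let $n,t\ge16$. Every normed plane contains an instance with at most $n$ cities and $d_{max}/d_{min}\le t$ on which every run of $[NN]$, from any starting city, satisfies*
$$NN\ge\Big(\tfrac12\log M(n,t)-O(1)\Big)OPT.$$

**Proof:** For each integer $k\ge2$, we construct an instance with $O(2^k\log k)$ cities, with $d_{max}/d_{min}=O(k2^k)$, and with ratio at least $k/2-O(1)$ for every run. The theorem follows by taking $k=\lfloor\log M(n,t)\rfloor-C_0$ for a large integer constant $C_0$. If this number is less than 2, the statement is trivial.

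*The instance.* Choose unit vectors $e_1,e_2$ maximizing the absolute value of their determinant (an Auerbach basis). By maximality and the triangle inequality,
$$\max\{|\alpha|,|\beta|\}\le\|\alpha e_1+\beta e_2\|\le|\alpha|+|\beta|.$$
In these coordinates, take the square $[0,D]^2$ with $D=14\cdot2^k-4$. Put $q=2/3$, $\eta=q^m$ and $\varepsilon=5\eta$, where $m$ is the least integer for which $\varepsilon\le1/(100k)$. Thus $m=O(\log k)$.

Each city is attached to one side of the square and has a *position* along that side. A *ground* city lies on the side. A *raised* city is displaced outwards by $\varepsilon$ along the other coordinate axis. If two cities of one side have positions differing by $\Delta$, their distance lies in $[\Delta,\Delta+\varepsilon]$. It equals $\Delta$ if both are ground cities, and it is at least $\varepsilon$ if exactly one is raised.

A *block* occupies an interval of positions, with one end called *inner* and the other *outer*. Each side carries one block of level $k$, on $[1,D-1]$, with either orientation. Starting from its inner end, a block of level $j\ge1$ and width $w$ consists of:

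1. a block of level $j-1$ and width $w/2-5$;
2. an empty interval of length 1;
3. a *barrier* of width 4;
4. an empty interval of length 1;
5. a block of level $j-1$ and width $w/2-1$.

The inner ends of both sub-blocks face the barrier. A barrier with midpoint $h$ has ground cities at $h\pm2q^i$ for $0\le i\le m$. It also has one raised city at $h$, called the *center* of the block. By induction, the widths at level $j$ differ from $14\cdot2^j-6$ by at most 4.

A block of level 0 therefore has width $w\in[4,12]$. Measure its positions from the inner end, in units of $u=w/17$. Its raised cities are at
$$h\in\{1,9,13,15,16\}.$$
Its ground cities are at all other multiples of $1/2$ in $[0,17]$, and at $h-\eta$ and $h+q^i$ for each of these five values $h$ and each $1\le i\le m$.

There are $O(m2^k)$ cities, of which at most $24\cdot2^k$ are raised. We have $1/d_{min}=O(k)$ and $d_{max}=O(2^k)$. Following the square, with a detour to each raised city, gives
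$$OPT\le(56+48\varepsilon)2^k.\tag{1.10}$$

Two properties follow from the construction.

**(a)** Both ends of a block are ground cities, and no other city of the block has a position within $1/20$ of an end. Hence, from an outside city of the same side, any closest city of the block is an end.

**(b)** If the position of a city in a block is at least $s$ from both ends, then its distance to every city outside the block is at least $s+1$.

*Traversal of a block.* We prove the following by induction on the level.

**(c)** If the first city visited in a block is one of its ends, then $NN$ visits the whole block without leaving it. The position of the last city is at distances $p$ from the inner end and $p'$ from the outer end, with $p'\ge p+3$. At a positive level, this last city is the center.

Consider level 0, entered at the inner end. Let $y<y'$ be consecutive ground cities. If they straddle a raised city, their distance is $2\eta u<\varepsilon$. Otherwise $y'$ comes before every raised city ahead of $y$. For a raised city $h$ behind $y$, we have $y'-y<y-h$. Indeed, in units of $u$, we have $y'-y\le(y-h)/2$ when $y-h\le2/3$, and $y'-y\le1/2$ always.

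Thus $y'$ is closer to $y$ than any raised city. By (b), it is also closer than any outside city. The heuristic consequently visits all ground cities in order. It then visits the raised cities in the order $16,15,13,9,1$. The first of these steps has length at most $u+\varepsilon<1$. The others have lengths $u,2u,4u,8u$, and (b) excludes an outside city each time. At the end, $p'-p=15u>3$.

Next consider level 0, entered at the outer end. The heuristic follows the ground cities in decreasing order, including each step from $h+\eta$ to $h-\eta$. At $h-\eta$, the raised city $h$ is within $2\varepsilon\le0.01$, whereas every other unvisited city is farther than $0.07$. It therefore visits $h$. From $h$ it goes to the next ground city, since every other unvisited city has a difference of positions larger by at least $u/6>\varepsilon$. All these steps are shorter than 1. The traversal finishes at the inner end, so $p'-p=w\ge4$.

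Now consider a block of positive level, entered at either end. By induction, the heuristic traverses the sub-block containing that end. Let $p,p'$ refer to its last city and to this sub-block. The first city of the barrier is at distance at most $p+1+\varepsilon$. Every other unvisited city of the block is at distance at least $p+5/3$. By (b), outside cities are at distance at least $p+4$. The heuristic thus enters the barrier at its end.

It then visits the ground cities of the barrier in order. On the way in, the next ground city comes before the center. The middle step has length $4\eta<\varepsilon$. On the way out, at distance $s$ from the midpoint, the next step has length $s/2$.

From the last ground city, the second sub-block is at distance 1 and the center is at distance at least 2. The heuristic enters this sub-block at its end and traverses it. With $p$ now referring to the second sub-block, the center is at distance at most $p+3+\varepsilon$, while outside cities are at distance at least $p+4$. So the center is visited next. Its position is at distances $w/2-2$ and $w/2+2$ from the inner and outer ends of the block. This proves (c).

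*Length of the tour.* Fix any run. Call a block *spoiled* if it contains the starting city, or the arrival city of a step between two different sides of the square. By (a), property (c) applies to every unspoiled block.

A step of length $l$ between different sides has both of its positions within $l$ of a corner. By (1.1), for each $s\ge1$ there are only $O(1)$ such steps with length in $(s,2s]$. Hence $O(k-j+1)$ of them are longer than $2^j$. The others arrive within $2^j$ of a corner, and so meet only $O(1)$ blocks of level $j$. Thus $O(k-j+1)$ of the $4\cdot2^{k-j}$ blocks of level $j$ are spoiled.

In an unspoiled block of level $j\ge1$, the edge of the tour leaving the center also leaves the block. By (b), its length is at least $w/2-1\ge7\cdot2^j-6$. Different blocks have different centers, so
$$NN\ge\sum_{j=1}^k\Big(4\cdot2^{k-j}-O(k-j+1)\Big)(7\cdot2^j-6)\ge28k\,2^k-O(2^k).$$
Together with (1.10) and $\varepsilon\le1/(100k)$, this gives $NN/OPT\ge k/2-O(1)$. $\Diamond$

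We end with two consequences. First, running $NN$ from every city and keeping the best tour improves its worst ratio by at most an additive constant. Second, the shortest-path metric of a connected unweighted graph on $n$ vertices has $d_{max}/d_{min}\le n$, so its ratio is at most $\frac12\log(n/\log n)+O(1)$. Such graphs give the correct leading constant [5], but their worst ratio falls below that of planar point sets by an unbounded amount. We have not determined the additive constant in Theorems 1.1 and 1.2, and these theorems do not give the exact ratio for a fixed small value of $t$.

## References

1. N. G. de Bruijn and P. Erdős, *Sequences of points on a circle*, Indag. Math. **11** (1949), 46–49.
2. S. Hougardy and M. Wilde, *On the nearest neighbor rule for the metric traveling salesman problem*, Discrete Appl. Math. **195** (2015), 101–103.
3. C. A. J. Hurkens and G. J. Woeginger, *On the nearest neighbor rule for the traveling salesman problem*, Oper. Res. Lett. **32** (2004), 1–4.
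4. J. Monnot, *Approximation results toward nearest neighbor heuristic*, Yugosl. J. Oper. Res. **12** (2002), 11–16.
5. D. Pritchard, *Nearest neighbor network traversal*, arXiv:cs/0702114 (2007).
6. D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis, *An analysis of several heuristics for the traveling salesman problem*, SIAM J. Comput. **6** (1977), 563–581.
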